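# How Many Outlying Slabs Can Regularized ℓ_p Tensor Factorization Suppress?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fitting a PARAFAC model of rank $R$ to a tensor in which some slabs are arbitrary. Fu, Huang, Ma, Sidiropoulos and Bro proved identifiability for a criterion that counts misfitted slabs, but their algorithms minimize an $\ell_p$ surrogate, optionally with minimum-norm regularization. We ask how many outlying slabs the surrogate itself tolerates. The answer has a phase transition at $p=2/3$. For $p>2/3$, or without regularization, one slab defeats it. For $p\le 2/3$, every global minimizer recovers generic factors exactly despite a constant fraction of outliers of any size. For small $p$, this fraction reaches the bound known for the counting criterion, which is nearly one half. For orthonormal loadings in two modes and Gaussian loadings in the third, the largest tolerable ratio of outlying to clean slabs is asymptotically
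$$(\mathbb E|g|^p)^{\frac{2-3p}{2-p}}\,R^{-3p/2},\qquad g\sim N(0,1).$$
Finally, $p=2/3$ is the only exponent at which exact recovery survives overestimation of the rank.

## 1 Introduction

Parallel factor analysis (PARAFAC) writes a tensor as a sum of rank-one terms. The terms are unique under mild conditions [2], so they can be read as spectra, sources or social groups. Such data are often collected one matrix, or *slab*, at a time, and a failed measurement spoils a whole slab.

Fu et al. [1] showed that minimizing the number of misfitted slabs identifies generic factors when a little more than half of the slabs are clean. To obtain an algorithm, they replaced the count by a sum of $p$th powers of residual norms, with $0<p\le1$. They also added regularization to express prior knowledge, control scaling and help convergence. Their identifiability result does not cover the resulting criterion. They reported similar empirical behavior for all $p\in[0.1,1]$.

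Exact recovery by related criteria has been studied. The closest result is for the convex program Outlier Pursuit [3]. It recovers an $R$-dimensional subspace under arbitrary outliers when the outlier-to-inlier ratio is at most of order $1/R$. A tensor subspace version appears in [4]. Unregularized $\ell_p$ subspace fitting is analyzed in [5] for data on a sphere. Estimators based on normalization or random sampling are analyzed in [6], whose notion of breakdown we adopt. The PARAFAC guarantees in [7], [8] concern sparse corrupted entries.

Three known ideas lie behind our analysis. Minimum-norm regularization acts as an $\ell_{2/3}$ penalty on component strengths [9], [10]. In regression, a penalty combined with a bounded loss keeps estimates bounded under contamination [11]. For a fixed linear system, $\ell_p$ and $\ell_0$ minimization agree for small $p$ [12].

**Contributions:** We give what is, to our knowledge, the first exact recovery theory for the regularized criterion of [1]. It shows that the regularizer is what makes the criterion robust, and that it does so precisely when $p\le2/3$.

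- For generic factors, including overcomplete ones, a constant fraction of arbitrary slabs is tolerated. For small $p$, the full bound of [1] is attained, uniformly over the outliers.
- In an orthonormal model we find the breakdown ratio, including its constant. At $p=1/2$, the value used in [1], it is about $0.937R^{-3/4}$. For every $p<2/3$ it exceeds the order $1/R$ of [3] by a power of $R$.
- In the same model, at $p=2/3$, the criterion also finds the rank.

Like the identifiability result in [1], these statements concern global minimizers. We do not prove that an alternating algorithm reaches one.

*Notation:* Matrices are identified with their vectorizations when convenient. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, $\|\cdot\|_*$ the nuclear norm, and $s_k(\cdot)$ the $k$th singular value. We write $\odot$ for the Khatri-Rao product and $x_+=\max\{x,0\}$.

## 2 Preliminaries on Regularized PARAFAC

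The data are slabs $X_1,\dots,X_I\in\mathbb R^{J\times K}$, and $J,K,R\ge2$. A set $\mathcal N_c$ of $m$ slabs is clean:
$$X_i=B\,\mathrm{Diag}(a_i)\,C^T=Za_i,\qquad i\in\mathcal N_c. \tag{1}$$
Here $B$ and $C$ have unit columns $b_r$ and $c_r$, and $Z=C\odot B$ has columns $z_r=b_rc_r^T$ for $r\le R$. Let $\mathcal U$ be the span of the $z_r$. The other $t$ slabs, indexed by $\mathcal N$, are arbitrary and may depend on the clean ones. We put $\eta=t/m$ and write $\mathrm{av}$ for the average over $i\in\mathcal N_c$.

Let $c$ be any integer such that almost every $R$-component model of size $c\times J\times K$ is unique up to permutation and scaling. Kruskal's theorem allows
$$c=2R+2-\min\{J,R\}-\min\{K,R\}$$
when this is at most $R$; this is the value used in [1]. One may also take $c=R$ whenever $R\le(J-1)(K-1)$ [13].

The criterion of [1] with minimum-norm regularization and $\hat R\ge R$ fitted components is
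$$\min_{\hat A,\hat B,\hat C}\ \frac12\sum_{i=1}^I\Big(\|X_i-\hat B\,\mathrm{Diag}(\hat a_i)\hat C^T\|^2+\epsilon\Big)^{p/2}+\lambda_a\|\hat A\|^2+\lambda_b\|\hat B\|^2+\lambda_c\|\hat C\|^2, \tag{2}$$
where $\hat a_i^T$ is the $i$th row of $\hat A$. We set $\epsilon=0$, except in Remark 1.

As in [9], optimize the scaling of each component by the arithmetic-geometric mean inequality. After multiplication by $2/m$, the objective becomes
$$F=\frac1m\sum_{i=1}^I\|X_i-Y_i\|^p+\kappa\sum_{s=1}^{\hat R}\sigma_s^{2/3},\qquad Y_i=\hat Z\hat a_i,\qquad \sigma_s^2=\frac1m\sum_{i=1}^I\hat a_{is}^2. \tag{3}$$
Here $\kappa=6(\lambda_a\lambda_b\lambda_c/m^2)^{1/3}$, and the columns $\hat z_s=\hat b_s\hat c_s^T$ of $\hat Z$ are rank-one matrices of unit norm. Minimizers exist when $\kappa>0$.

We call a model *exact* if, after discarding zero components, reordering and changing signs, $\hat Z=Z$ and $\hat a_i=a_i$ for all $i\in\mathcal N_c$. This is the conclusion of [1, Claim 1].

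## 3 A Closer Look at a Single Outlying Slab

Suppose the only outlier is $X_j=Mz$, where $z\notin\mathcal U$ is a unit rank-one matrix. Such a $z$ exists when $R<JK$. Every exact model pays at least $(M\,\mathrm{dist}(z,\mathcal U))^p/m$ for this slab.

### 3.1 A Large Slab

Use one component to reproduce $X_j$, and fit all other slabs by zero. This costs $\mathrm{av}\|X_i\|^p+\kappa(M^2/m)^{1/3}$. Hence, if $p>2/3$ or $\kappa=0$, no exact model is optimal for large $M$, however many clean slabs there are. The same comparison shows that the distance from $z$ to the fitted span tends to zero, so the outlier dictates a direction of the model.

### 3.2 A Small Slab

Suppose $\hat R>R$. The true components can fit the clean slabs while a spare component reproduces $X_j$, at an extra cost of $\kappa(M^2/m)^{1/3}$. If $p<2/3$, this beats every exact model for small $M$.

### 3.3 A Flat Slab

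For fluorescence data, [1] penalizes the second differences of the columns of $\hat B$ and $\hat C$ instead of their norms. This penalty vanishes on constant vectors. A baseline slab $M\mathbf 1\mathbf 1^T\notin\mathcal U$ can therefore be fitted at a cost independent of $M$, by placing its scale in $\hat B$. That formulation is defeated by one slab for every $p$.

## 4 Problem Formulation

We say that the criterion *tolerates $t$ outliers* if, for every choice of the $t$ outlying slabs, every global minimizer of (3) is exact. Let $t^\star$ be the largest $t$ tolerated for some $\kappa>0$. Our problem is to determine $t^\star$. Section 3 leaves two cases open: $\hat R=R$ with $p\le2/3$, and $\hat R>R$ with $p=2/3$.

For the true model, put
$$w_r^2=\mathrm{av}\,a_{ir}^2,\qquad P_0=\sum_r w_r^{2/3},\qquad \theta=\eta^{1-p/2}.$$
For a fitted model, put $E_i=X_i-Y_i$ and
$$L=\mathrm{av}\|E_i\|^p,\qquad u_s^2=\mathrm{av}\,\hat a_{is}^2,\qquad P=\sum_s\sigma_s^{2/3},\qquad \omega=\sum_{s>R}\sigma_s^{2/3},$$
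$$V^2=\frac1m\sum_{i\in\mathcal N}\|Y_i\|^2,\qquad W^2=\frac1m\sum_{i\in\mathcal N}\Big\|Y_i-\sum_{r\le R}\hat a_{ir}z_r\Big\|^2.$$
Thus $L$ is the loss on the clean slabs, and $V$ is the size of the fit to the outliers. The triangle inequality gives $V\le\sum_s\sigma_s\le P^{3/2}$.

The next lemma removes the outlying slabs themselves from the analysis.

**Lemma 1.** *Suppose $F\le\min F+\tau$. Then, for any ordering and signs of the components,*
$$L+\kappa P\le\kappa P_0+\theta V^p+\tau, \tag{4}$$
$$L+\kappa\omega\le\theta W^p+\kappa\sum_{r\le R}\big(w_r^{2/3}-u_r^{2/3}\big)_++\tau. \tag{5}$$

*Proof:* Compare with two exact models. For (4), take the coefficients on $\mathcal N$ to be zero. For (5), take them to be $(\hat a_{ir})_{r\le R}$.

The function $\|\cdot\|^p$ is subadditive, and Hölder's inequality gives
$$\frac1m\sum_{i\in\mathcal N}x_i^p\le\theta\Big(\frac1m\sum_{i\in\mathcal N}x_i^2\Big)^{p/2}\qquad (x_i\ge0).$$
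So the loss on $\mathcal N$ increases by at most $\theta V^p$ and $\theta W^p$, respectively. For the penalty in (5), concavity gives $(w^2+v^2)^{1/3}-(u^2+v^2)^{1/3}\le(w^{2/3}-u^{2/3})_+$. $\square$

## 5 Basic Recovery Results

In this section $\hat R=R$.

### 5.1 Generic Factors

**Claim 1.** *Let $c$ be as in Section 2.*

*(a) Fix $0<p\le2/3$. Draw the clean $a_i$ independently from a distribution on $\mathbb R^R$ with a density and bounded support. For almost every $(B,C)$ there are $\kappa,\eta_0>0$ such that, with probability tending to one as $m\to\infty$, the criterion tolerates every $t\le\eta_0m$.*

*(b) Suppose $m\ge(I+c)/2$. For almost every clean model and every $0<\kappa<1/(m(t+1)P_0)$, there is $p_0>0$ such that the criterion tolerates $t$ outliers for all $0<p\le p_0$.*

The proof is in Appendix A. Part (b) has the same counting hypothesis as [1, Claim 1]. The threshold $p_0$ does not depend on the values of the outliers. By Section 3.1, this would be impossible without regularization.

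**Remark 1.** Part (a) is stable. Suppose the clean slabs carry noise $N_i$ and $\epsilon\ge0$. The objective then changes uniformly by at most
$$\tau/2:=(1+\eta)\epsilon^{p/2}+\mathrm{av}\|N_i\|^p.$$
When $\tau\le\kappa$, Appendix A gives $\|\hat Z-Z\|=O(\tau^{1/p})$ up to order and signs, uniformly over the outliers.

### 5.2 The Sharp Breakdown Ratio

To determine the dependence on $R$ and $p$, we use the following *orthonormal model*:

- $B$ and $C$ have orthonormal columns.
- The matrix $(a_{ir})_{i\in\mathcal N_c}$ is standard Gaussian, with its columns rescaled so that $w_r=1$.
- $R\to\infty$, $m/R\to\infty$, and $\log m=o(R)$.

Write $\mu_p=\mathbb E|g|^p=2^{p/2}\Gamma(\frac{p+1}2)/\sqrt\pi$ and
$$\eta_p=\mu_p^{\frac{2-3p}{2-p}}\,R^{-3p/2}. \tag{6}$$

**Claim 2.** *In the orthonormal model, for every fixed $0<p\le2/3$,*
$$\frac{t^\star}{m\,\eta_p}\to1\quad\text{in probability.}$$

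The proof is in Appendices B and C. The formula comes from a simple attack. If $\kappa>R^{p/2-1}$, the zero model beats the truth. Otherwise, place $t$ identical outliers of norm $M$ at a small angle to one true component. They tilt it if $\eta M^p>\mu_p$, provided they are worth fitting, which holds when $\eta M^p>\kappa(\eta M^2)^{1/3}$. Eliminating $M$ at $\kappa=R^{p/2-1}$ gives (6). Most of the proof shows that no other choice of outliers does better.

As $p$ increases to $2/3$, the ratio falls to $1/R$. Beyond that point not even one slab is tolerated.

## 6 Extension: Unknown Rank

The counting criterion needs the correct rank, because a spare component can split a true one at no cost. Sections 3.1 and 3.2 show that (3) also needs it unless $p=2/3$. At this exponent, the loss and the penalty scale in the same way.

**Claim 3.** *In the orthonormal model, let $p=2/3$, let $1\le t_0\le m/(150R)$, and put $\kappa=\frac12(150t_0/m)^{2/3}$. With probability tending to one, the criterion tolerates every $t\le t_0$, for every $\hat R\ge R$. In particular, every minimizer has exactly $R$ nonzero components. Conversely, $t^\star\le(1+o(1))m/R$ with probability tending to one.*

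The proof is in Appendix D.

**Remark 2.** In terms of (2), this tuning is $(\lambda_a\lambda_b\lambda_c)^{1/3}=(150t_0)^{2/3}/12$. It uses only a bound on the number of outliers, and neither the rank nor the scale of the data.

## 7 Conclusion

We studied the global minimizers of slab-wise $\ell_p$ PARAFAC fitting with minimum-norm regularization. They can resist arbitrary outlying slabs precisely when $p\le2/3$. Smaller exponents tolerate more outliers, at the rate (6) in the orthonormal model, while the critical exponent also selects the rank. The sharp ratio for non-orthogonal loadings and the best constant in Claim 3 remain open.

## Appendix

### A. Proof of Claim 1

Order and sign the fitted components to minimize $d=\|\hat Z-Z\|$.

**Lemma 2.** *For almost every $(Z,a_1,\dots,a_c)$, the matrix $Z$ has full column rank, and for every $M$ there is $\gamma>0$ such that*
$$\max_{i\le c}\|Za_i-\hat Z\hat a_i\|\ge\gamma d\qquad\text{whenever }\max_{i\le c}\|\hat a_i\|\le M.$$

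*Proof:* The unit rank-one matrices form a compact connected analytic manifold $\mathcal M$. Consider $\Phi(Z,a_1,\dots,a_c)=(Za_i)_{i\le c}$ on $\mathcal M^R\times\mathbb R^{Rc}$. By the choice of $c$, the fiber through almost every point is its finite orbit under signed permutations. This forces $Z$ to have full column rank.

If the differential of $\Phi$ were nowhere injective, the constant rank theorem would give infinite fibers on an open set. By analyticity, the differential is therefore injective almost everywhere. At a point with both properties, the inequality holds near the orbit by injectivity, and elsewhere by compactness. $\square$

We will also use, for clean $i$,
$$Z(a_i-\hat a_i)=E_i+(\hat Z-Z)\hat a_i. \tag{7}$$

*Part (a).* The constants below do not depend on $m$, $\kappa$ or the outliers. Define $\eta_0$ by $\eta_0^{1-p/2}=\kappa/2$, and suppose $F\le\min F+\tau$ with $\tau\le\kappa$.

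Since $V^p\le P^{3p/2}\le1+P$, inequality (4) gives $P\le2P_0+3$. The $a_i$ are bounded, so
$$\frac1m\sum_{i=1}^I\|\hat a_i\|^2\le P^3\le M_0^2$$
for a constant $M_0$. Hence $W\le M_0d$, and at most $m/(4c)$ indices have $\|\hat a_i\|>M:=2\sqrt c\,M_0$.

Form $\lfloor m/c\rfloor$ disjoint groups of $c$ clean slabs. Choose $\gamma>0$ so that a group satisfies Lemma 2 for $(M,\gamma)$ with probability greater than $3/4$. With probability tending to one, at least $3m/(4c)$ groups do so, and the $w_r$ exceed a positive constant. This event depends only on the clean data. At least $m/(2c)$ of these groups contain no index with $\|\hat a_i\|>M$. Therefore
$$L\ge(\gamma d)^p/(2c).$$

Next, we have $(w^{2/3}-u^{2/3})_+\le w^{-4/3}(w^2-u^2)_+$, and
$$x^2-y^2\le\min\{x^2,\,2|x||x-y|\}\le2|x|^{2-p}|x-y|^p.$$
Together with (7), these bound the sum in (5) by $M_1(L+d^p)$ for a constant $M_1$. Thus (5) gives $L\le M_2\kappa L+\tau$ for a constant $M_2$.

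Take $\kappa=1/(2M_2)$. Then $L\le2\tau$ and $d=O(\tau^{1/p})$. For $\tau=0$ we get $L=d=0$, and (7) shows that the model is exact.

*Part (b).* The hypothesis says $m\ge t+c$. Let $p\le1/3$ and consider a minimizer. By (4), $P\le P_0+(1+\sqrt P)/\kappa$. So all $\|\hat a_i\|$ are bounded by some $M$ independent of $p$ and of the outliers.

Choose $\gamma$ in Lemma 2 to serve every set of $c$ clean slabs. At most $c-1$ clean slabs then have $\|E_i\|<\gamma d$. Hence $L\ge(t+1)(\gamma d)^p/m$, and
$$\theta W^p\le\eta(Md)^p\le\frac t{t+1}(M/\gamma)^pL.$$

Let $e=\max_{i\in\mathcal N_c}\|E_i\|$, so that $d\le e/\gamma$ and $e^p\le mL$. Use (7) and $(w^{2/3}-u^{2/3})_+\le w^{-1/3}|w-u|$. The sum in (5) is then at most
$$\min\{P_0,M_3e\}\le P_0^{1-p}M_3^p\,mL,$$
with $M_3$ independent of $p$ and of the outliers. Consequently,
$$L\le\Big[\frac t{t+1}(M/\gamma)^p+\kappa mP_0^{1-p}M_3^p\Big]L.$$
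As $p\to0$, the bracket tends to $t/(t+1)+\kappa mP_0<1$. So $L=d=0$ for small $p$. $\square$

### B. Estimates for the Orthonormal Model

Let $S=\min\{R,m/R\}^{1/4}$ and $\rho=\max_{i\in\mathcal N_c}\|a_i\|$. With probability tending to one,
$$\begin{gathered}\sqrt R\le\rho\le(1+o(1))\sqrt R,\qquad \mathrm{av}|a_{i1}|^p=\mu_p+o(1),\\ \mu:=\min_{\|h\|=1}\mathrm{av}\min\{|h^Ta_i|,S\}^p\ge\mu_p-o(1).\end{gathered} \tag{8}$$
Indeed, the column rescalings are uniformly $1+o(1)$. The first two statements follow from Gaussian concentration and the law of large numbers. For the third, empirical and true probabilities of half-spaces differ uniformly by $O(\sqrt{R/m})$ in expectation [15, Sec. 8.3]. Integrating over levels gives an error $O(S^p\sqrt{R/m})=o(1)$, and $S\to\infty$.

We assume (8) from now on. The remaining arguments are deterministic.

Let $\hat{\mathcal U}$ be the span of $\hat z_1,\dots,\hat z_R$, and put $\delta^2=\sum_r\mathrm{dist}(z_r,\hat{\mathcal U})^2$. Diagonalizing a quadratic form gives
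$$\mathrm{dist}(Za,\hat{\mathcal U})^2=\delta^2\sum_k\pi_k(h_k^Ta)^2,$$
with unit vectors $h_k$ and a probability vector $\pi$. The function $x\mapsto\min\{x,S^2\}^{p/2}$ is concave, so
$$\mathrm{av}\min\{\mathrm{dist}(X_i,\hat{\mathcal U}),S\}^p\ge\mu\min\{\delta,1\}^p. \tag{9}$$

For clean $i$, let $\chi_i$ be the indicator of $\|E_i\|\le\|a_i\|$, and put $\tilde E_i=X_i-\chi_iY_i$. Then $\|\tilde E_i\|=\min\{\|E_i\|,\|a_i\|\}$. Define
$$H=\mathrm{av}\big[\|a_i\|\,\|\tilde E_i\|\big],\qquad\psi(V)=(1+V^2)^{1/3}-1.$$
The next lemma limits how much penalty any model can save.

**Lemma 3.** *Every model satisfies*
$$\sum_s\min\{\sigma_s,1\}\ge R-H,\qquad P\ge R-H+\psi(V). \tag{10}$$

*Proof:* We use Rotfel'd's inequality [14]. If $f$ is concave and nondecreasing on $[0,\infty)$ with $f(0)=0$, then $N\mapsto\sum_kf(s_k(N))$ is subadditive on matrices.

Let $Y=m^{-1/2}[Y_1,\dots,Y_I]\in\mathbb R^{J\times IK}$, and let $Y_{\rm cl}$ consist of its clean blocks. Put $D_i=\mathrm{Diag}(a_i)$. Stack the matrices $m^{-1/2}\chi_iCD_i$ vertically to form $Q$. Then $Q^TQ\preceq\mathbf I$, and
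$$B^TY_{\rm cl}Q=\mathrm{av}[\chi_iB^TY_iCD_i]=\mathbf I-\Delta,\qquad\Delta=\mathrm{av}[B^T\tilde E_iCD_i]. \tag{11}$$
We have $\|\Delta\|_*\le H$ and $s_k(\mathbf I-\Delta)\le s_k(Y_{\rm cl})$. Put $x_k=\min\{s_k(Y_{\rm cl}),1\}$. Rotfel'd's inequality for $f(x)=\min\{x,1\}$ gives $\sum_kx_k\ge R-H$.

Appending the outlying blocks gives $s_k(Y)^2=s_k(Y_{\rm cl})^2+y_k$, where $y_k\ge0$ and $\sum_ky_k=V^2$. By concavity,
$$\sum_ks_k(Y)^{2/3}\ge\sum_k(x_k^2+y_k)^{1/3}\ge\sum_k\big[x_k+(1+y_k)^{1/3}-1\big]\ge R-H+\psi(V).$$
Finally, $Y$ is a sum of rank-one matrices with norms $\sigma_s$. Apply Rotfel'd's inequality to this sum, with $f(x)=\min\{x,1\}$ and with $f(x)=x^{2/3}$. $\square$

Now put
$$\nu=\sum_{s>R}\sigma_s\le\omega^{3/2},\qquad \tilde u_s^2=\mathrm{av}[\chi_i\hat a_{is}^2],\qquad\bar u=\max_{s\le R}\tilde u_s.$$

**Lemma 4.** *Suppose $\delta\le1/7$, and let $\delta'=\delta/(1-5\delta/2)$. The first $R$ components can be ordered and signed so that their matrix $\hat Z_1$ satisfies $d:=\|\hat Z_1-Z\|\le\delta/(1-3\delta/2)$, and*
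$$W\le\delta'(V+\nu)+\nu,\qquad\sum_{r\le R}(1-u_r)_+\le H+\delta^2\bar u+\nu. \tag{12}$$

*Proof:* Since $\delta<1$, we have $\dim\hat{\mathcal U}=R$. The orthogonal projectors onto $\mathcal U$ and $\hat{\mathcal U}$ therefore satisfy $\|(\mathbf I-\Pi)\hat\Pi\|^2=R-\mathrm{tr}(\Pi\hat\Pi)=\delta^2$.

Put $\alpha_{rs}=\langle z_r,\hat z_s\rangle=(b_r^T\hat b_s)(c_r^T\hat c_s)$. By Cauchy-Schwarz, $\sum_r|\alpha_{rs}|\le1$ for every $s$. For $s\le R$, let $\alpha_s=\max_r|\alpha_{rs}|$ and $e_s=\mathrm{dist}(\hat z_s,\mathcal U)\le\delta$. Then
$$1-e_s^2=\sum_r\alpha_{rs}^2\le\min\{\alpha_s,\ \alpha_s^2+(1-\alpha_s)^2\}.$$
Hence $\alpha_s\ge1-\delta^2$ and $2(1-\alpha_s)\le e_s^2/(1-\delta^2)$.

Suppose that two indices $s,s'\le R$ attain their maxima at the same $r$. Write
$$\hat z_s/\alpha_{rs}=(b_r+x)(c_r+y)^T,\qquad \hat z_{s'}/\alpha_{rs'}=(b_r+x')(c_r+y')^T,$$
with $x,x'\perp b_r$ and $y,y'\perp c_r$. All four vectors have squared norm at most $(1-\delta^2)^{-2}-1<1/2$. The difference $N$ of the two matrices is a nonzero element of $\hat{\mathcal U}$. It equals $N_1+N_2$, where
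$$N_1=(x-x')c_r^T+b_r(y-y')^T,\qquad N_2=(x-x')y^T+x'(y-y')^T.$$
Here $N_1$ is orthogonal to both $\mathcal U$ and $N_2$, and $\|N_2\|\le\|N_1\|$. So $\mathrm{dist}(N,\mathcal U)\ge\|N\|/\sqrt2>\delta\|N\|$, a contradiction.

We may thus arrange that $\alpha_{ss}=\alpha_s$. The singular values of $\hat Z_1$ lie in $[1-d,1+d]$, so
$$d^2=\sum_{s\le R}2(1-\alpha_s)\le\frac{\|(\mathbf I-\Pi)\hat Z_1\|^2}{1-\delta^2}\le\frac{\delta^2(1+d)^2}{1-\delta^2}.$$
Since $\sqrt{1-\delta^2}\ge1-\delta/2$, the bound on $d$ follows. It implies $d/(1-d)\le\delta'$ and $d^2/2\le\delta^2$.

For every vector $a$ we now have $\|(\hat Z_1-Z)a\|\le\delta'\|\hat Z_1a\|$. The bound on $W$ follows by the triangle inequality.

Finally, the $r$th diagonal entry of (11) gives
$$1-\Delta_{rr}=\sum_s\alpha_{rs}\,\mathrm{av}[\chi_i\hat a_{is}a_{ir}]\le u_r+\sum_{s\ne r}|\alpha_{rs}|\tilde u_s.$$
Summing over $r$ yields $\sum_r(1-u_r)_+\le H+\bar u\sum_{s\le R}(1-\alpha_s)+\nu$, which proves (12). $\square$

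Put $\Lambda=L-\kappa H$. Suppose that $\kappa\rho^{2-p}\le1-\xi$ for a fixed $\xi>0$. Then
$$\kappa\|a_i\|\|\tilde E_i\|\le(1-\xi)\min\{1,\|E_i\|/\rho\}^{1-p}\|E_i\|^p.$$
A slab with $\|E_i\|\le\rho^{3/4}$ thus contributes at least $(1-o(1))\|E_i\|^p$ to the average defining $\Lambda$. Any other slab contributes at least $\xi\rho^{3p/4}$, which exceeds $S^p$ for large $R$. Therefore
$$\Lambda\ge\xi L,\qquad\Lambda\ge(1-o(1))\,\mathrm{av}\min\{\|E_i\|,S\}^p. \tag{13}$$

For a minimizer, (4) and (10) give
$$\Lambda+\kappa\psi(V)\le\Lambda+\kappa(P-R+H)\le\theta V^p. \tag{14}$$
If also $\delta\le1/7$, then (5), (12) and $(1-u^{2/3})_+\le(1-u)_+$ give
$$\Lambda+\kappa\omega\le\theta\big(\delta'(V+\nu)+\nu\big)^p+\kappa(\delta^2\bar u+\nu). \tag{15}$$

### C. Proof of Claim 2

Fix $\zeta\in(0,1)$. Since $m\eta_p\to\infty$, rounding $t$ is harmless. If $\eta>0$ and $\theta V^p=\mu_py^p$, then substitution of (6) gives
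$$\kappa V^{2/3}=\kappa R^{1-p/2}\,(\eta_p/\eta)^{\frac{2-p}{3p}}\,\mu_p\,y^{2/3}. \tag{16}$$

*Recovery when $\eta\le(1-\zeta)\eta_p$.* Take $\kappa=(1-2\xi)R^{p/2-1}$, with $\xi>0$ so small that
$$\beta:=(1-2\xi)(1-\zeta)^{-\frac{2-p}{3p}}>1.$$
Suppose that, for infinitely many $R$, some outliers admit a minimizer that is not exact. Define $y\ge0$ by $\theta V^p=\mu_py^p$.

Since $\hat R=R$, we have $\|E_i\|\ge\mathrm{dist}(X_i,\hat{\mathcal U})$. So (9) and (13) give $\Lambda\ge(\mu_p-o(1))\min\{\delta,1\}^p$. Use (14), (16) and $\psi(V)\ge V^{2/3}-1$ to obtain
$$\min\{\delta,1\}^p+\beta y^{2/3}\le y^p+o(1).$$

Hence $y$ is bounded. Pass to a subsequence on which $y\to y_*$ and $\min\{\delta,1\}\to\delta_*$. Since $\beta>1$ and $p\le2/3$, we have $y_*<1$. Also $\delta_*^p\le y_*^p-y_*^{2/3}\le y_*^p(1-y_*^{2/3})$, so
$$\delta_*\le y_*(1-y_*^{2/3})^{3/2}\le1/8. \tag{17}$$

Thus (15) eventually applies, with $\omega=\nu=0$. When $\chi_i=1$, we have $\|\hat a_i\|\le2\|a_i\|/(1-d)$. Hence $\bar u\le3\sqrt R$ and $\kappa\bar u=o(1)$. It follows that
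$$(\mu_p-o(1))\delta^p\le\Lambda\le\mu_p(y\delta')^p+o(1)\,\delta^2.$$

If $\delta=0$, then $d=0$ and $L=0$ by (13), so the model is exact. Hence $\delta>0$. Dividing by $\delta^p$ and taking limits gives $1-\frac52\delta_*\le y_*$. With (17), this implies
$$1-y_*\le\tfrac52\,y_*(1-y_*)^{3/2},\qquad\text{that is,}\qquad y_*\sqrt{1-y_*}\ge\tfrac25.$$
But the maximum of $y\sqrt{1-y}$ on $[0,1]$ is $2/\sqrt{27}<2/5$, a contradiction.

*Failure when $\eta\ge(1+\zeta)\eta_p$.* If all outliers are zero, an exact model costs at least $\kappa R$, while the zero model costs at most $R^{p/2}$. So we may assume $\kappa\le R^{p/2-1}$.

Fix $y>1$ close to $1$, and choose $V_0$ with $G:=\theta V_0^p=\mu_py^p$. By (8) and (16), for large $R$,
$$G>\kappa V_0^{2/3},\qquad G>\mathrm{av}|a_{i1}|^p.$$
Let every outlier equal $Mz'$, where $M=V_0/\sqrt\eta$ and $z'=(b_1\cos\phi+b_2\sin\phi)c_1^T$. Note that $\eta M^p=G$.

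Replace $z_1$ by $z'$, keep the clean coefficients, and reproduce the outliers. This model costs at most
$$\kappa(R+\psi(V_0))+\phi^p\,\mathrm{av}|a_{i1}|^p. \tag{18}$$

Now take any exact model, and write $\hat a_{i1}=Mx_i$ for $i\in\mathcal N$. Its residual on slab $i$ has norm at least $Mr_i$, where
$$r_i=\|z'-x_iz_1\|\ge\max\{\sin\phi,\,1-|x_i|\}.$$
By concavity,
$$P\ge R+\frac1t\sum_{i\in\mathcal N}\psi(V_0|x_i|),\qquad \psi(V_0)-\psi(V_0|x_i|)\le V_0^{2/3}(1-|x_i|)_+.$$
Its cost is therefore at least
$$\kappa(R+\psi(V_0))+\min_{r\ge\sin\phi}\big[Gr^p-\kappa V_0^{2/3}\min\{r,1\}\big].$$
The bracket is concave on $[0,1]$, positive at $1$, and increasing beyond $1$. As $\phi\to0$, the minimum is thus $(G-o(1))\phi^p$. For small $\phi$, every exact model costs more than (18). $\square$

### D. Proof of Claim 3

The failure argument in Appendix C applies to every $\hat R\ge R$, and $\eta_{2/3}=1/R$. This proves the converse.

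For recovery, we have $\kappa\le\frac12R^{-2/3}$ and $\theta\le0.071\kappa$. For large $R$, (13) holds with $\xi=1/3$. So $\Lambda\ge L/3$ and $\kappa H\le2\Lambda$.

Consider a minimizer. Concavity gives $\psi(V)\ge\frac14\min\{V^2,V^{2/3}\}$. Hence (14) forces $V^{4/3}\le0.284$. In particular, $V\le0.39$ and $\theta V^{2/3}\le0.04\kappa$. Using (14) again,
$$L\le0.12\kappa,\qquad H\le0.08,\qquad P\le R-H+0.04.$$

Let $\Sigma=\sum_s\min\{\sigma_s,1\}\le P$. By (10), $|\Sigma-R|\le0.08$ and
$$\sum_s\big[\sigma_s^{2/3}-\min\{\sigma_s,1\}\big]\le0.04.$$
Each summand is at least $\sigma_s^{2/3}/5$ if $\sigma_s<1/2$, and at least $(1-\sigma_s)_+/5$ otherwise. The number of components with $\sigma_s\ge1/2$ is thus within $0.2$ of $\Sigma$, so it equals $R$. List these components first. Then
$$\omega\le0.2,\qquad\nu\le\omega^{3/2}\le0.45\,\omega,\qquad\bar u\le1.04^{3/2}<1.07.$$

We have $\mathrm{dist}(X_i,\hat{\mathcal U})\le\|E_i\|+\sum_{s>R}|\hat a_{is}|$ and $\mathrm{av}|\hat a_{is}|^{2/3}\le\sigma_s^{2/3}$. Since $\mu_{2/3}>0.802$, inequality (9) gives
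$$\min\{\delta,1\}^{2/3}\le1.25(L+\omega)\le\tfrac14+o(1).$$
So $\delta\le1/7$ for large $R$. Consequently $\delta'(V+\nu)\le\delta$ and $\delta^2\bar u\le0.08\,\delta^{2/3}$. Now (15) yields
$$\frac L3+\kappa\omega\le0.071\kappa(\delta^{2/3}+\omega)+\kappa(0.08\,\delta^{2/3}+0.45\,\omega)\le\kappa(0.19L+0.71\omega).$$
Thus $L=\omega=0$. It follows that $\delta=d=0$, and the model is exact. $\square$
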